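# Pattern Recognition Procedures with Exchangeable Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

Abstract—**A nearest neighbor construction is introduced in which a sphere contains the query and exactly k observations but is not centered at the query. The query is proved to be exactly exchangeable with its k neighbors, for every sample size and every dimension, finite or infinite. Stone's inequality thereby becomes an identity, and every leave-one-out guarantee can be applied locally. Risk bounds free of the dimension and minimax rates free of density assumptions are derived. The plurality vote is shown to be universally consistent in Hilbert space and, for every nonatomic distribution with positive posteriors, to have the best error exponent that a universally consistent procedure can have.**

## I. Introduction

Loftsgaarden and Quesenberry [17] estimate a density from the sphere which is centered at the query and contains $k$ observations. Greblicki [9] derived pattern recognition procedures from this estimate. He noted that tying $k$ to the overall sample size gives, for two classes, the nearest neighbor rule, which Stone [21] had shown to be consistent without regularity assumptions. Stone's proof rests on the inequality

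$$Ef(X')\le \gamma_p\,Ef(X),\qquad f\ge 0, \tag{1}$$

where $X'$ is chosen at random among the $k$ nearest neighbors of the query $X\in R^p$. The constant must grow exponentially with $p$, because a few observations can be neighbors of very many queries. In Hilbert space the rule can be inconsistent [4]; see also [5], [11]. Even in $R^p$ the query may be an atypical member of its own neighborhood. Accordingly, rates for local polynomial rules are proved under density assumptions [1], and local prediction sets are corrected by weighting [15].

We show that these difficulties disappear when the sphere is moved off center in a suitable way. Theorem 1, the main result, makes the query exchangeable with its $k$ neighbors. Theorem 2 shows that the neighborhoods are small, with no dependence on the dimension. Theorems 3 and 4 give finite-sample risk bounds. Theorems 5 and 6 show that the plurality vote is optimal, distribution by distribution, in the sense of Bahadur [2].

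Exchangeability is automatic within a cell of a fixed partition. Partition rules are known to be consistent in all separable metric spaces [12], [14], and to attain minimax rates without densities [10]. Consistency can also be obtained by mapping the space into the line [19]. Hore and Barber [15] obtain a weighted form of exchangeability by randomly displacing a kernel of fixed width. That unweighted spheres with a prescribed number of points can be exchangeable in every dimension appears to be new. Exponential bounds for the excess risk are given in [6], [12], [18], but we know of no procedure previously shown to attain the best exponent in the generality of Theorems 5 and 6.

## II. Preliminaries

Let $H$ be $R^p$ or the Hilbert space $\ell^2$, and let $\Theta=\{1,\dots,M\}$, $M\ge2$, be the set of classes. The pair $(\theta,X)$ and the learning sequence $(\theta_1,X_1),\dots,(\theta_n,X_n)$ are independent and identically distributed in $\Theta\times H$. Write $\nu$ for the law of $X$, and put

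$$\eta_i(x)=P\{\theta=i\mid X=x\},\qquad \Delta_i(x)=\max_c\eta_c(x)-\eta_i(x).$$

We assume throughout that $\nu$ has no atoms. Atoms can be removed, without changing the Bayes risk $R^*$, by appending an independent uniform coordinate to the query and to each observation.

A randomized decision function $\psi$ chooses class $i$ at $x$ with some probability $a_i(x)$. Its probability of error $R(\psi)$ satisfies

$$R(\psi)-R^*=\int\sum_i a_i\Delta_i\,d\nu .$$

For an empirical decision function $\psi_n$, the risk $R(\psi_n)$ is conditional on the learning sequence and averaged over the randomization. A procedure is Bayes risk consistent if $ER(\psi_n)\to R^*$.

A *cylinder function* depends on finitely many coordinates; in $R^p$ this is no restriction. Bounded Lipschitz cylinder functions are dense in $L^1(\nu)$. On $R^M$, $|\cdot|$ denotes the $\ell^1$ norm.

Let $Z$ have independent standard normal coordinates. In $\ell^2$, $\langle Z,v\rangle$ is the almost surely convergent series $\sum Z_lv_l$. A statement about finitely many points and coordinates involves only the projection of $Z$ on a finite-dimensional subspace containing them. We may therefore argue in that subspace.

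## III. Exchangeable Neighbors

For distinct points $x,y$ and a direction $z$, put

$$t(x,y;z)=\frac{2\langle z,y-x\rangle}{\|y-x\|^2}.$$

For $s>0$, the inequality $t(x,y;z)>1/s$ says that $y$ lies inside the sphere which passes through $x$ and has center $x+sz$.

Let $V$ be a set of $N$ points and let $x\in V$. Arrange the other points by decreasing $t(x,\cdot\,;z)$ as $x_1,\dots,x_{N-1}$, and call them the *successors* of $x_0=x$. This is the order in which a growing sphere tangent at $x$ meets them. There are no ties for almost every $z$, since $y\mapsto (y-x)/\|y-x\|^2$ is injective. For $j\ge1$ define

$$t_j(x,z)=t(x,x_j;z),\qquad T_j(x,z)=\bigl(x_j,\ z-t_j(x,z)(x_j-x)\bigr), \tag{2}$$

and let $T_0$ be the identity. The second component of $T_j$ is the reflection of $z$ in the hyperplane orthogonal to $x_j-x$. Let $\Gamma_V$ be the product of the uniform law on $V$ and the law of $Z$.

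*Lemma 1:* Up to null sets, $T_j$ is its own inverse and preserves $\Gamma_V$.

*Proof:* Let $j\ge1$, $(y,w)=T_j(x,z)$, and $t=t_j(x,z)$. The quadratic

$$Q(u)=2\langle z,u-x\rangle-t\|u-x\|^2$$

vanishes at $x$ and at $y$, and its gradient at $y$ is $2w$. Expansion at $y$ gives

$$Q(u)=2\langle w,u-y\rangle-t\|u-y\|^2 .$$

Hence $t(y,x;w)=t$. For $u\ne x,y$, both $t(x,u;z)-t$ and $t(y,u;w)-t$ have the sign of $Q(u)$. Thus $x$ is the $j$th successor of $y$ in direction $w$, and $T_j(y,w)=(x,z)$.

It follows that $T_j$ maps $\{x\}\times\{z:x_j=y\}$ onto $\{y\}\times\{w:y_j=x\}$. On this set it acts on the direction by one fixed reflection, which preserves the normal law. ■

In particular, for each fixed $x\in V$ and each measurable $F\ge0$,

$$EF(T_j(x,Z))=\sum_{y\in V}E\bigl[F(y,Z)\,1\{x\text{ is the $j$th successor of $y$ in direction }Z\}\bigr]. \tag{3}$$

We now define the neighborhood. Let $1\le k\le n$ and $V=\{X,X_1,\dots,X_n\}$. Draw $Z$ and an integer $J$ uniform on $\{0,\dots,k\}$, independently of each other and of the data. Put

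$$(Y,W)=T_J(X,Z),$$

and let $\mathcal N$ consist of $Y$ and its first $k$ successors in direction $W$. By Lemma 1, the $J$th of these is $X$. The other $k$ points of $\mathcal N$ are called the *exchangeable neighbors* of $X$.

Geometrically, a sphere grows from the query in a random direction until it meets the $J$th observation. It then keeps growing, now tangent at that observation, until it holds $k$ observations. In $R^p$ this takes $O(np)$ operations. If $t_k(Y,W)<0$, the sphere has turned inside out and $\mathcal N$ is cut off by its exterior.

*Theorem 1:* Condition on the unordered set of the $n+1$ labeled points. Then $(Y,W)$ has law $\Gamma_V$ and, given also $(Y,W)$, the query is uniformly distributed on $\mathcal N$. Consequently, the query followed by its neighbors in random order, each with its class, is an exchangeable sequence of $k+1$ pairs.

*Proof:* Under the conditioning, $(X,Z)$ has law $\Gamma_V$ and is independent of $J$. By Lemma 1, $(Y,W)$ has law $\Gamma_V$ for every value of $J$, so it is independent of $J$. The set $\mathcal N$ and its ordering are determined by $(Y,W)$. The query is the element with number $J$, and $J$ is uniform. ■

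Theorem 1 has the following general consequence. Take any loss and any rule which treats its $k$ examples symmetrically, and train the rule on the exchangeable neighbors. *Its expected loss at the query equals the expectation of its leave-one-out loss on $\mathcal N$.*

*Example 1:* A randomly chosen neighbor $(\theta',X')$ has exactly the law of $(\theta,X)$. Thus (1) holds with equality and constant one.

*Example 2:* Let $g(i,x)$ be any fixed score, and let $1/(k+1)\le\alpha<1$. Retain each class $i$ for which $g(i,X)$ does not exceed the $\lceil(1-\alpha)(k+1)\rceil$th smallest score of the labeled neighbors. The true class is retained with probability at least $1-\alpha$, even conditionally on the labeled set $\mathcal N$. Conformal prediction [23] can therefore be carried out on $k$ neighbors with no correction.

## IV. Size of the Neighborhoods

Fix a set $V$ of $N>k$ points and let $(Y,W)$ have law $\Gamma_V$. Each pair $(Y_j,W_j)=T_j(Y,W)$ has the same law. Put $\sigma=1/t_k(Y,W)$ if $t_k(Y,W)>0$, and $\sigma=\infty$ otherwise. If $\sigma<\infty$ and $j\le k$, then (2) gives

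$$Y+uW=Y_j+uW_j\quad\text{for some }u\in[0,\sigma]. \tag{4}$$

Thus any fixed coordinate of $Y_j-Y$ is of order $\sigma$, even when $\|Y_j-Y\|$ is large. It remains to bound $\sigma$. The argument is of the kind used in strong converses for the Gaussian channel.

*Theorem 2:* Suppose that $L$ balls of radius $\rho$ cover all but at most $\tau N$ points of $V$. Then, for $s>0$ and $q>1$,

$$P\{\sigma\ge s\}\le\tau+\Bigl(\frac{Lk}{N}\Bigr)^{1/q}\exp\Bigl(\frac{\rho^2}{2(q-1)s^2}\Bigr).$$

*Proof:* For $y\in V$, let $A_y$ be the set of those $w$ to which fewer than $k$ points of $V$ are strictly closer than $y$ is. Then $\sigma\ge s$ if and only if $Y+sW\in A_Y$. Almost every $w$ belongs to exactly $k$ of the sets $A_y$.

Assign to each covered $y$ the center $c(y)$ of a ball covering it. Each center contributes at most $k$ to the following sum, so

$$\sum_{y\text{ covered}}P\{c(y)+sZ\in A_y\}\le Lk .$$

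The density of $y+sZ$ with respect to the law of $c(y)+sZ$ has $L^{q/(q-1)}$ norm $\exp\bigl(\|y-c(y)\|^2/(2(q-1)s^2)\bigr)$. By Hölder's inequality,

$$P\{y+sZ\in A_y\}\le P\{c(y)+sZ\in A_y\}^{1/q}\exp\Bigl(\frac{\rho^2}{2(q-1)s^2}\Bigr).$$

Averaging over $y$ and applying Jensen's inequality finishes the proof. ■

## V. Pattern Recognition Procedures

Let $k_i$ be the number of exchangeable neighbors from class $i$. Our first procedure is a vote with exponential weights. It chooses class $i$ with probability proportional to

$$e^{\lambda k_i},\qquad \lambda=\sqrt{\log M/(k+1)}. \tag{5}$$

It competes, with leading constant one, with every decision function that is stable under random perturbations. For a nonrandomized cylinder decision function $\psi$, put

$$\omega(\psi,s)=P\{\psi(X+uZ)\ne\psi(X)\text{ for some }u\in[0,s]\}.$$

*Theorem 3:* Let $\|X\|\le1$ almost surely, and let $s^2=2/\log((n+1)/k)$. For every such $\psi$, procedure (5) satisfies

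$$ER(\psi_n)\le R(\psi)+2\omega(\psi,s)+\Bigl(\frac{k}{n+1}\Bigr)^{1/4}+2\sqrt{\frac{\log M}{k+1}}.$$

*Proof:* Let $n_i$ count the points of class $i$ in $\mathcal N$, the query included, and let $w_i=e^{\lambda n_i}/\sum_ce^{\lambda n_c}$. A query of class $i$ is classified correctly with probability at least $e^{-\lambda}w_i$. The entropy of $w$ is at most $\log M$, so

$$\sum_iw_in_i\ge\max_in_i-\lambda^{-1}\log M .$$

By Theorem 1, the conditional probability of error is at most $1-\max_in_i/(k+1)+2\lambda$. Bound the maximum from below by the count of class $\psi(Y)$. Each $Y_j$, with its class, has the law of the query. Hence

$$ER(\psi_n)\le R(\psi)+\max_{j\le k}P\{\psi(Y_j)\ne\psi(Y)\}+2\lambda .$$

By (4), each probability on the right is at most $2\omega(\psi,s)+P\{\sigma\ge s\}$. Apply Theorem 2 with $L=\rho=1$, $\tau=0$, and $q=2$. ■

*Example 3:* Let two classes in the unit ball of $R^p$ lie on opposite sides of a hyperplane, at distance at least $\gamma$ from it. Then $\omega\le\frac12e^{-\gamma^2/(2s^2)}$, and in every dimension

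$$ER(\psi_n)\le2(k/n)^{\gamma^2/4}+2k^{-1/2}.$$

Centered neighbors admit no such bound, because of a phenomenon described in [13]. Take equal priors. Let class 1 be $(1/4,\,0.9U)$, with $U$ uniform on the unit sphere of $R^{p-1}$, and let class 2 lie within $0.01$ of $(-1/4,0)$. As $p\to\infty$, a query of class 1 is at distance about $1.03$ from all observations of class 2 and about $1.27$ from those of its own class. For large $n$ and $k\le n/2$, the limiting risk of the ordinary rule is therefore nearly $1/2$.

Our second procedure fits polynomials of degree at most $\ell$ in $R^p$. For each class $i$, give each neighbor the response 1 if it is of class $i$, and 0 otherwise. Give the query the response 0, a device taken from online regression [22]. Fit the $k+1$ responses by least squares, and let $\hat\eta_i$ be the fitted value at the query. Choose a class for which

$$\hat\eta_i=\max_c\hat\eta_c . \tag{6}$$

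*Theorem 4:* Let $0<\beta<d$. Suppose that $\nu$ is carried by a set $A\subset R^p$ which can be covered by $Kr^{-d}$ balls of radius $r$ for each $r\le1$. Suppose that for each $i$ and $y\in A$ some polynomial $P_{i,y}$ of degree at most $\ell$ satisfies

$$|\eta_i(x)-P_{i,y}(x)|\le K\|x-y\|^\beta,\qquad x\in A.$$

Then procedure (6) satisfies

$$ER(\psi_n)-R^*\le C\bigl(k^{-1/2}+(k/n)^{\beta/d}\bigr),$$

where $C$ depends only on $M,p,\ell,\beta,d,K$.

*Proof:* Condition on the unlabeled set $V$ and on $(Y,W)$. The labels remain independent, with laws $\eta(\cdot)$, and the position of the query in $\mathcal N$ is uniform and independent of them.

Fix $i$. Let $e\in R^{k+1}$ be the vector of indicators of class $i$ on $\mathcal N$, and let $\bar e$ be its mean. Let $\Pi$ be the orthogonal projection onto the polynomials restricted to $\mathcal N$. Its rank is at most $D=\binom{p+\ell}{\ell}$. If the query is $Y_j$, then $\hat\eta_i=(\Pi e)_j-\Pi_{jj}e_j$. The $k+1$ possible errors therefore form the vector

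$$\Pi(e-\bar e)-(\Pi_{jj}e_j)_j+(\Pi\bar e-\bar e).$$

The first term has expected squared norm at most $D/4$. The second has squared norm at most $D$. By (4), $\|Y_j-Y\|\le2\sigma\|W\|$. Comparison with $P_{i,Y}$ and with zero bounds the norm of the third term by $\sqrt{k+1}\min\{1,K(2\sigma\|W\|)^\beta\}$. Hence

$$E|\hat\eta_i-\eta_i(X)|\le\frac32\sqrt{\frac{D}{k+1}}+CE\bigl[\min(\sigma,1)^\beta(1+\|W\|)^\beta\bigr].$$

Put $h=(k/n)^{1/d}$, and choose $q>1$ and $\beta'$ with $\beta<\beta'<d/q$. Theorem 2 with $\rho=s$ gives $P\{\sigma\ge s\}\le C(h/s)^{d/q}$ for $s\le1$. Thus $E\min(\sigma,1)^{\beta'}\le Ch^{\beta'}$. Since $W$ is standard normal, Hölder's inequality bounds the last term of the display by $Ch^\beta$. Finally, the expected excess risk is at most $\sum_iE|\hat\eta_i-\eta_i(X)|$. ■

For $k$ of order $n^{2\beta/(2\beta+d)}$ the rate is $n^{-\beta/(2\beta+d)}$. For integer $d$ this is minimax already over regular densities on a $d$-dimensional cube [1]. Theorem 4 needs neither a density nor an invertible design matrix.

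## VI. Asymptotic Optimality

The procedure closest to those of [9] chooses the first class for which

$$k_i=\max_ck_c . \tag{7}$$

Let $D(\cdot\|\cdot)$ denote relative entropy, let $\xi$ range over probability vectors on $\Theta$, and put

$$b_i(x)=\max\bigl\{e^{-D(\xi\|\eta(x))}:\ \xi_i=\max_c\xi_c\bigr\},$$

$$B(\varepsilon)=\sup\Bigl\{\int\sum_ia_ib_i\,d\nu:\ \int\sum_ia_i\Delta_i\,d\nu>\varepsilon\Bigr\}.$$

Here $a$ ranges over randomized decision functions, and an empty supremum is zero.

For $\lambda\in[0,\infty)^M$ let $\phi_i^\lambda(c)=|\lambda|\,1\{c=i\}-\lambda_c$. Its mean under $\xi$ is $\sum_c\lambda_c(\xi_i-\xi_c)$. The formula $\log\sum_c\eta_ce^{\phi(c)}=\max_\xi[\sum_c\xi_c\phi(c)-D(\xi\|\eta)]$ and the minimax theorem give

$$b_i(x)=\inf_\lambda\sum_c\eta_c(x)e^{\phi_i^\lambda(c)}. \tag{8}$$

Taking $\lambda$ supported on a Bayes class $c$ gives $b_i\le1-(\sqrt{\eta_c}-\sqrt{\eta_i})^2\le1-\Delta_i^2/2$. By Jensen's inequality, $B(\varepsilon)\le e^{-\varepsilon^2/2}$.

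*Theorem 5:* Let $k\to\infty$ and $k/n\to0$. For every $\varepsilon>0$, procedure (7) satisfies

$$\limsup_{n\to\infty}\frac1n\log P\{R(\psi_n)-R^*>\varepsilon\}\le\log B(\varepsilon).$$

In particular, $R(\psi_n)\to R^*$ almost surely, in $R^p$ as well as in $\ell^2$.

*Proof:* Fix $0<\delta<1$, and let $E_n$ be the event in the statement.

*a) Test functions.* Minimize (8) over a sufficiently long finite list of rational vectors which includes zero, and approximate the minimizers in $L^1(\nu)$ within the same bounded range. This yields bounded Lipschitz cylinder maps $\lambda^i:H\to[0,\infty)^M$ such that

$$\phi_i(x,c)=\phi_i^{\lambda^i(x)}(c),\qquad \tilde b_i(x)=\sum_c\eta_c(x)e^{\phi_i(x,c)}\ge b_i(x)$$

satisfy $\sum_i\int(\tilde b_i-b_i)\,d\nu\le\delta$. Choose $K\ge1$ with $|\lambda^i|\le K$ for all $i$. Then $|\phi_i|\le K$.

*b) The decision probabilities.* Let $S=\{X_1,\dots,X_n\}$. For $y\in S$ and $x\ne y$, let $r(x;y,z)$ be the rank of $x$ among the successors of $y$ in $S\cup\{x\}$. Put $r(y;y,z)=\infty$. By (3), for every $x\in H$,

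$$\sum_{y\in S}P\{r(x;y,Z)=j\}=1\quad\text{for }1\le j<n, \tag{9}$$

and the sum is at most one for every finite $j$.

Let $v(y,z)$ be the result of the vote (7) among $y$ and its first $k-1$ successors in $S$. By (9),

$$a_i(x)=\frac1k\sum_{y\in S}P\{r(x;y,Z)\le k,\ v(y,Z)=i\}$$

is a probability vector. By (3), it is the law of the decision at $x\notin S$ given $J\ge1$. Since $P\{J=0\}\to0$, on $E_n$ we have

$$\int\sum_ia_i\tilde b_i\,d\nu\le B(\varepsilon)+\delta+o(1). \tag{10}$$

Here and below, $o(1)$ does not depend on the data.

*c) An inequality on the sample.* Fix the data, let $(Y,W)$ have law $\Gamma_S$, and write $v=v(Y,W)$. With $\theta(Y_j)$ denoting the class of $Y_j$,

$$\frac1n\sum_{l=1}^n\sum_ia_i(X_l)\phi_i(X_l,\theta_l)=E\,\frac1k\sum_{j=1}^k\phi_v(Y_j,\theta(Y_j)). \tag{11}$$

The set $\{Y_1,\dots,Y_k\}$ differs from the voting set by the exchange of one point. No class exceeds $v$ in it by more than two votes, so $\sum_j\phi_v(Y,\theta(Y_j))\ge-2K$. By (4), replacing the first argument $Y_j$ by $Y$ changes (11) by at most $Cs+2KP\{\sigma\ge s\}$, where $C$ depends only on the maps $\lambda^i$.

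Choose $s$ with $Cs\le\delta/4$, and let $\tau=\delta/(8K)$. Let $F_n$ be the event that more than $\tau n$ observations have norm exceeding $\rho$. For a sufficiently large fixed $\rho$,

$$P(F_n)\le2^nP\{\|X\|>\rho\}^{\tau n}\le\delta^n .$$

Outside $F_n$, Theorem 2 gives $P\{\sigma\ge s\}\le\tau+o(1)$. Hence, for large $n$, the quantity (11) is at least $-\delta$ outside $F_n$.

*d) Compression.* We approximate $a$ by a function of few observations, in the spirit of [16]. Put $m=\lfloor\sqrt k\rfloor$ and $\pi=m/k$. Let $Z^1,\dots,Z^n$ be independent copies of $Z$, independent of the data.

Let $I\subset\{1,\dots,n\}$ and let $v_l$, $l\in I$, be classes. For $l\in I$, let $G_l$ be the set of those $x\ne X_l$ for which fewer than $m$ indices $l'\in I\setminus\{l\}$ satisfy $t(X_l,X_{l'};Z^l)>t(X_l,x;Z^l)$. Define

$$\bar a_i(x)=\frac1m\sum_{l\in I}1\{x\in G_l,\ v_l=i\},$$

and let $\hat a(x)$ be the Euclidean projection of $\bar a(x)$ on the probability simplex. For fixed $(I,v)$, the function $\hat a$ depends on the data only through $X_l$, $l\in I$.

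Now include each index in $I$ independently with probability $\pi$, and take $v_l=v(X_l,Z^l)$. Fix the data and $x$. Define $a'$ like $\bar a$, with the condition $x\in G_l$ replaced by $r(x;X_l,Z^l)\le k$. Then $a'(x)$ is a sum of independent terms and has mean $a(x)$. By (9), the variances of its coordinates sum to at most $1/m$.

To compare $\bar a$ with $a'$, let $\kappa$ be the time of the $m$th success in Bernoulli trials with parameter $\pi$. Its mean is $k$ and its variance is at most $k^2/m$. When $x$ has rank $j$, the two conditions disagree with probability $P\{1\{j\le\kappa\}\ne1\{j\le k\}\}$. Summing over $l$ and $j$ by means of (9) gives

$$E|\bar a(x)-a'(x)|\le\frac{\pi}{m}E|\kappa-k|\le m^{-1/2}.$$

Thus $E|\hat a(x)-a(x)|\to0$, uniformly in $x$ and in the data.

Apply Markov's inequality to $\#I$ and to the integral of $|\hat a-a|$ against the sum of $\nu$ and the empirical measure. Together with (10) and part c), this shows the following for large $n$. On $E_n\setminus F_n$, with conditional probability at least $1/2$, we have $\#I\le4\pi n$ and

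$$\int\sum_i\hat a_i\tilde b_i\,d\nu\le B(\varepsilon)+2\delta,\qquad \sum_{l=1}^n\hat\phi(X_l,\theta_l)\ge-2\delta n, \tag{12}$$

where $\hat\phi=\sum_i\hat a_i\phi_i$.

*e) The union bound.* Since $\pi\to0$, there are $e^{o(n)}$ pairs $(I,v)$ with $\#I\le4\pi n$. Fix one, and condition on the directions and on the observations indexed by $I$. The first inequality in (12) is then decided. If it holds, convexity gives $Ee^{\hat\phi(X_l,\theta_l)}\le B(\varepsilon)+2\delta$ for $l\notin I$. By Chernoff's bound, the second inequality then has probability at most

$$e^{2\delta n+K\#I}\bigl(B(\varepsilon)+2\delta\bigr)^{n-\#I}.$$

Therefore

$$P(E_n)\le\delta^n+2e^{2\delta n+o(n)}\bigl(B(\varepsilon)+2\delta\bigr)^n .$$

Letting $\delta\to0$ proves the bound. Almost sure convergence follows from the Borel–Cantelli lemma. ■

The converse uses Bahadur's change of measure [2].

*Theorem 6:* Suppose that every $\eta_i$ is positive $\nu$-almost everywhere. Let $\{\psi_n'\}$ be any procedure which is Bayes risk consistent for all laws absolutely continuous with respect to the law $P$ of $(\theta,X)$. Then, for every $\varepsilon>0$,

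$$\liminf_{n\to\infty}\frac1n\log P\{R(\psi_n')-R^*>\varepsilon\}\ge\log B(\varepsilon).$$

Hence the exponent of procedure (7) is exactly $-\log B(\varepsilon)$, and no universally consistent procedure has a larger one.

*Proof:* Take any $a$ admissible in the definition of $B(\varepsilon)$. By the Dvoretzky–Wald–Wolfowitz theorem [7], for nonatomic $\nu$ and finitely many integrable $f$, some nonrandomized decision function has the same integrals $\int a_if\,d\nu$. We may thus replace $a$ by a nonrandomized $\psi$.

Choose measurably a probability vector $\xi(x)$ with positive rational entries, whose unique largest entry has index $\psi(x)$, and for which

$$g(x)=e^{-D(\xi(x)\|\eta(x))}\ge(1-\delta)\,b_{\psi(x)}(x).$$

Put $G=\int g\,d\nu$ and $P'(i,dx)=\xi_i(x)g(x)\nu(dx)/G$. Then $P'\ll P$. Under $P'$, the conditional mean of $\log(dP'/dP)$ given $X$ is $-\log G$. Hence $D(P'\|P)=-\log G$.

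Under $P'$, the Bayes decision is $\psi$ and is unique, and the law of $X$ is equivalent to $\nu$. For data drawn from $P'$, consistency therefore forces the $\nu$-probability of disagreement between $\psi_n'$ and $\psi$ to tend to zero in probability. Since $R(\psi)-R^*>\varepsilon$, the event in the statement has $P'$-probability tending to one.

By the law of large numbers, the likelihood ratio of the learning sequence is at most $e^{n(\delta-\log G)}$, also with $P'$-probability tending to one. The lower limit is thus at least $\log G-\delta$. Let $\delta\to0$ and take the supremum over $a$. ■

## VII. Final Remarks

For first successors, Lemma 1 says that a Voronoi facet subtends equal solid angles at its two sites. This resembles Steinitz's argument on inscribable polyhedra [20]. In the plane, the probabilities of being the first successor are the normalized lune angles of Bern and Eppstein [3]. Formula (9) is an exact fractional covering of space by spheres; a related exact covering by simplices is given in [8].

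In $R^p$ the law of $\mathcal N$ is unchanged by similarities, and indeed by every Möbius transformation which keeps the points finite, since these preserve spheres and angles. Every separable metric space admits a continuous injection into $\ell^2$ which preserves its Borel structure, so Theorems 1, 5, and 6 extend to such spaces.

All the procedures considered here are randomized. We have not treated pointwise almost sure convergence, nor the case $\beta\ge d$ of Theorem 4.
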